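\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{titlesec}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\langle#1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{O_p}
\newcommand{\op}{o_p}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}

\title{Asymptotic Normality under Common Unobserved Heterogeneity: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
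\maketitle

\begin{abstract}
We give a short proof that the cross-fitted common unobserved heterogeneity
(CUH) estimator of \citet{CF} is $\sqrt{NT}$-asymptotically normal under weak
factors. The estimator transforms a panel on the unit side and on the time
side, and the original proof expands both transforms. We expand one and
condition on the other. The heterogeneity left in the score is then a single
centred linear form plus a remainder controlled by norms. Beyond elementary
inequalities, the proof uses only the theorems of Weyl and Davis--Kahan. It
covers the original theorem in full and admits weaker factors. In a square
panel whose covariates load strongly on the common factors, the strength
required in the outcome falls from $N^{-1/6}$ to $N^{-1/4}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits inference on $\beta_0\in\R^d$ in the panel regression
\begin{equation}\label{eq:y}
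 y_{it}=x_{it}'\beta_0+g(\alpha_i,\gamma_t)+\varepsilon_{it},
 \qquad
 g(\alpha,\gamma)=\sum_{r=1}^R\sigma_ru_r(\alpha)v_r(\gamma),
\end{equation}
for $i\le N$ and $t\le T$. The effects $\alpha_i$ and $\gamma_t$ are latent
and may be correlated with the covariates. The integers $d$ and $R$ are fixed,
the second equation is the singular value expansion of $g$, and the strengths
$\sigma_1\ge\dots\ge\sigma_R>0$ may shrink as the panel grows.

\citet{CF}, CF hereafter, estimate $\beta_0$ by least squares after replacing
each block $H$ of the data by $\wh AH\wh B$. The transforms $\wh A$ and
$\wh B$ are trained on other blocks. They remove the principal components of a
preliminary residual, together with the projections of the covariates on those
components. CF's main result, their Theorem~2, is that this estimator has the
same normal limit as an oracle that knows the population transforms. The
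difficulty is the \emph{heterogeneity term}
\begin{equation}\label{eq:het}
 \fro{\wh AX_j\wh B,\ \wh AG\wh B},\qquad G=(g(\alpha_i,\gamma_t)),
\end{equation}
which the Cauchy--Schwarz inequality does not make negligible even when the
factors are strong.

CF reach this term through a chain of results on singular vectors, projection
energies, selection and coupling. They then expand both transforms in oblique
frames, insert the inverse of $\operatorname{diag}(\sigma_r)$ between the two
expansions, and obtain four terms. Two of these need a further approximation
and a centring argument each.

Our argument has three parts.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item One perturbation inequality, used twice, shows that the transforms are
consistent (Lemma~\ref{lem:transform}).
\item A three-term identity shows that $\wh AG$ is, to first order, linear in
the errors of the block that trains $\wh A$ (Lemma~\ref{lem:expand}).
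\item Those errors play no part in $\wh B$. We leave $\wh B$ unexpanded and
bound \eqref{eq:het} by one use of Chebyshev's inequality
(Lemma~\ref{lem:centre}).
\end{enumerate}
One side is enough because CF's commutator condition always supplies a side on
which the error of the preliminary slope has no first-order effect, and we are
free to expand on that side. The oblique frames, the inverse of the strength
matrix and the cross terms between the two expansions never arise. The
remainder is also smaller, so the rate condition can be relaxed
(Remark~\ref{rem:strength}).

\subsection*{Related literature}

Regression with interactive effects is studied under strong factors by
\citet{Pesaran}, \citet{Bai} and \citet{MW}, while \citet{AWZ} allow weak
factors by widening the confidence interval. Panels are split in both
dimensions by \citet{FW}, \citet{BM} and \citet{FK}, and by \citet{AADS} for
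matrix completion. \citet{CMY} train two factor projections on separate folds
of units so that the product of their errors is centred. They assume pervasive
factors and study a different estimator.

The closest work is CF, whose proof is the only one of their theorem that we
know. We keep several of its ideas and prove again all that we use. These are
the treatment of the error term and the Gram matrix (their Lemmas~B.3
and~B.4), the argument that truncation finds the correct rank (their
Lemma~B.2), and, from their Appendix~B.4, the use of the singular-vector
equations, of the commutator and of centring in a training error. In the proof
of their Proposition~B.1 they also note that a small time-side commutator
saves one centring step. What we add is the one-sided expansion and the
shorter route around it.

The remaining tools are standard. Conditioning on training data before
applying Chebyshev's inequality is the usual cross-fitting argument
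\citep{DML}. Comparing separated blocks of a mixing sequence with independent
blocks in total variation follows \citet{Eberlein} and \citet{Yu}. Writing one
block of a low-rank matrix through a neighbouring block is familiar from
bi-cross-validation \citep{OP}.

Section~\ref{sec:est} recalls the estimator. Sections~\ref{sec:weak}
and~\ref{sec:inf} state the results, which Appendices~\ref{app:weak}
and~\ref{app:inf} prove. Appendix~\ref{app:rank}, which is not part of the
proof, shows that a restriction CF place on the ranking step is necessary.

\section{The CUH estimator}\label{sec:est}

\subsection{Notation and sample split}

Let $Y$, $X_j$, $G$ and $E$ be the $N\times T$ arrays in \eqref{eq:y}. Limits
are taken as $N,T\to\infty$, and
\[
 n:=\sqrt{NT},\qquad s:=(N\wedge T)^{-1/2},\qquad
 \omega_j:=\norm{X_j}_F/n .
\]
Note that $ns^2\ge1$. An unmarked norm is the operator norm, which also
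measures matrix $\Op$ terms, and $\fro{H_1,H_2}=\operatorname{tr}(H_1'H_2)$.
The orthogonal projection on the columns of $H$ is $P_H$, and $M_H=I-P_H$. The
letters $c$ and $C$ denote positive constants, and w.p.a.1 means with
probability approaching one.

The units are divided into fixed halves $\mathcal N_1,\mathcal N_2$, and the
periods into a fixed number $K\ge2$ of balanced intervals $\mathcal M_k$. The
set $\mathcal M_k^{\rm qc}$ contains the periods more than $q_T=o(T)$ away
from $\mathcal M_k$. Each block $b=(a,k)$ cuts four rectangles from an array
$H$,
\[
\begin{array}{c|cc}
 &\mathcal M_k&\mathcal M_k^{\rm qc}\\ \hline
 \mathcal N_a&H^b&H^A\\
 \mathcal N_{3-a}&H^B&H^{\rm pre}
\end{array}
\]
all with sides of order $N$ and $T$. There are only $2K$ blocks, so we fix one
and mostly omit its index. Assumptions are imposed on every block.

We use one scaling throughout. \emph{A rectangle is divided by the square root
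of its number of entries, and a function evaluated on a set of units or
periods is divided by the square root of the size of that set.} Singular
vectors have unit length. Let $U$ and $U_*$ hold $u_1,\dots,u_R$ evaluated on
$\mathcal N_a$ and $\mathcal N_{3-a}$, and let $V$ and $V_*$ hold
$v_1,\dots,v_R$ evaluated on $\mathcal M_k$ and $\mathcal M_k^{\rm qc}$. With
$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_R)$,
\begin{equation}\label{eq:G}
 G^b=U\Sigma V',\qquad G^A=U\Sigma V_*',\qquad G^B=U_*\Sigma V'.
\end{equation}

\subsection{Transforms and scores}\label{sec:alg}

Fix integers $L_j\le R$, not all zero. In our scaling, CF's Algorithm~1 reads
as follows.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Obtain a preliminary slope $\wt\beta$ from $Y^{\rm pre}$ and the
$X_j^{\rm pre}$.
\item Let $\wh U$ and $\wh V_*$ hold the first $R$ left and right singular
vectors of $W:=Y^A-\sum_j\wt\beta_jX_j^A$.
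\item For each $j$, take the $L_j$ longest columns of
$X_j^A\wh V_*/\omega_j$, and collect them all in $\wh\Lambda^\circ$.
\item Let $\check\Lambda$ hold the first left singular vector of
$\wh\Lambda^\circ$ and every other one whose singular value exceeds
$\sqrt s$. Put $\wh A:=M_{\check\Lambda}M_{\wh U}$.
\item Repeat steps 2--4 on the transposes of $Y^B$ and the $X_j^B$. This gives
$\wh V$ and $\check F$ in place of $\wh U$ and $\check\Lambda$, and
$\wh B':=M_{\check F}M_{\wh V}$.
\end{enumerate}
Step 3 ranks the first $R$ directions, which is the version CF's inference
theory concerns.\footnote{Their implementation ranks all singular directions,
and their Section~2.2 and Corollary~1 confine the theory to the first $R$.
Appendix~\ref{app:rank} shows that the theorem fails without this
restriction.} With $p_b:=|\mathcal N_a||\mathcal M_k|/(NT)$, the estimator is
$\wh\beta^{\rm cf}:=\wh Q^{-1}\wh S$, where
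\[
 \wh Q_{j\ell}:=\sum_bp_b\fro{\wh AX_j^b\wh B,\wh AX_\ell^b\wh B},\qquad
 \wh S_j:=\sum_bp_b\fro{\wh AX_j^b\wh B,\wh AY^b\wh B}.
\]

To define the oracle, let $\pi_\alpha$ and $\pi_\gamma$ be the laws of the
effects and $g_{x,j}(\alpha_i,\gamma_t):=\E[x_{it,j}\mid\alpha_i,\gamma_t]$.
The population covariate projections are
\[
 \lambda_{j,r}(\alpha):=\int g_{x,j}(\alpha,\gamma)v_r(\gamma)\,\pi_\gamma(d\gamma),
 \qquad
 f_{j,r}(\gamma):=\int g_{x,j}(\alpha,\gamma)u_r(\alpha)\,\pi_\alpha(d\alpha),
\]
and $\lambda_{j,r}$ and $f_{j,r}$ are their scaled evaluations on
$\mathcal N_a$ and $\mathcal M_k$. The relevant directions for regressor $j$
form sets $\mathcal J_j^\alpha,\mathcal J_j^\gamma\subseteq\{1,\dots,R\}$ of
size $L_j$, characterised by Assumption~\ref{ass:cov} below. Let $\Lambda$
have columns $\lambda_{j,r}$, $r\in\mathcal J_j^\alpha$, and $F$ have columns
$f_{j,r}$, $r\in\mathcal J_j^\gamma$, for $j\le d$. The oracle transforms are
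$A:=M_\Lambda M_U$ and $B:=M_VM_F$, with Gram matrix and score
\[
 \overline Q_{j\ell}:=\sum_bp_b\fro{AX_j^bB,AX_\ell^bB},\qquad
 \Psi_j:=n\sum_bp_b\fro{AX_j^bB,AE^bB}.
\]
Each of $A$, $B$, $\wh A$ and $\wh B$ has norm at most one.

\section{Weak-factor theory}\label{sec:weak}

We list only the conditions that the proof uses. Corollary~\ref{cor:CF}
confirms that CF's assumptions imply all of them.

\subsection{Factor strength and rates}

\begin{assumption}[Factors and noise]\label{ass:fac}
Write $c_{NT}:=\sigma_R$.
\begin{enumerate}[(i)]
\item $\sigma_1=O(1)$, and $\sigma_r-\sigma_{r+1}\ge c\,c_{NT}$ for $r<R$.
\item Each of $U'U$, $U_*'U_*$, $V'V$ and $V_*'V_*$ equals $I_R+\Op(s)$.
\item $\norm{E^A}+\norm{E^B}+\norm{\wt\beta-\beta_0}=\Op(s)$ and
$\omega_j+\omega_j^{-1}=\Op(1)$.
\end{enumerate}
\end{assumption}

By part (iii), every rectangle of $X_j$ has Frobenius norm $\Op(1)$, and
\begin{equation}\label{eq:Z}
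 W=G^A+Z,\qquad
 Z:=E^A+\sum_j\delta_jX_j^A=\Op(s),\qquad \delta:=\beta_0-\wt\beta .
\end{equation}

\begin{assumption}[Covariate projections]\label{ass:cov}
For a sequence $\epsilon_{NT}\in(0,1]$ and all $j\le d$, $r\le R$:
\begin{enumerate}[(i)]
\item The $r$th column of $X_j^AV_*$ is $\lambda_{j,r}+\Op(s)$.
\item $\norm{\lambda_{j,r}}=\Op(s)$ if $r\notin\mathcal J_j^\alpha$.
\item W.p.a.1 the column lengths and the nonzero singular values of $\Lambda$
are at least $c\,\epsilon_{NT}$.
\end{enumerate}
The same holds for $X_j^{B\prime}U_*$, $f_{j,r}$, $\mathcal J_j^\gamma$ and $F$.
\end{assumption}

The error rates of the singular vectors and of the transforms will be
\[
 \xi:=s/c_{NT},\qquad \zeta:=\xi/\epsilon_{NT}.
\]
The commutator norms are $\kappa_A:=\norm{P_UP_\Lambda-P_\Lambda P_U}$ and
$\kappa_B:=\norm{P_VP_F-P_FP_V}$, and we put
$\kappa_{NT}:=\max_b(\kappa_A\wedge\kappa_B)$.

\begin{assumption}[Rates]\label{ass:rate}
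$s/\epsilon_{NT}^2\to0$ and $ns\xi(\zeta+\kappa_{NT})\to_p0$.
\end{assumption}

Since $ns^2\ge1$, we have $\xi^2/s\le ns\xi\zeta\to0$. The rates are therefore
ordered as
\begin{equation}\label{eq:order}
 s=O(\xi),\qquad \xi\ll\sqrt s\ll\epsilon_{NT},\qquad \xi\le\zeta\to0 .
\end{equation}

\subsection{Consistency and the one-sided expansion}

\begin{lemma}[Transform consistency]\label{lem:transform}
Under Assumptions~\ref{ass:fac}--\ref{ass:rate}, for a suitable choice of the
signs of the singular vectors,
\[
 \norm{\wh U-U}+\norm{\wh V_*-V_*}=\Op(\xi),\qquad
 \norm{\wh A-A}=\Op(\zeta).
\]
\end{lemma}

The signs have no effect on the transforms.

\begin{lemma}[One-sided expansion]\label{lem:expand}
Under Assumptions~\ref{ass:fac}--\ref{ass:rate},
\[
 \wh AG^AV_*=-AE^AV_*+\Op\big(s(\zeta+\kappa_A)\big).
\]
\end{lemma}

The estimator and Assumptions~\ref{ass:fac}--\ref{ass:rate} are symmetric
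under transposition, so both lemmas hold on the time side as well. In
particular $\norm{\wh V-V}=\Op(\xi)$ and $\norm{\wh B-B}=\Op(\zeta)$.

\section{Inference}\label{sec:inf}

Let $\mathcal G$ be the sigma algebra generated by the covariates and all
latent effects, including any that enter the covariates alone.

\begin{assumption}[Errors]\label{ass:err}
Given $\mathcal G$, the series $(\varepsilon_{it})_{t\le T}$ have mean zero,
are independent over $i$, and have beta-mixing coefficients at most $Ce^{-cq}$
at lag $q$. Moreover $\log N=o(q_T)$, and the scaled rectangles satisfy
$\norm{\operatorname{Cov}(\operatorname{vec}E^\bullet\mid\mathcal G)}=\Op(n^{-2})$
for $\bullet\in\{b,A,B\}$.
\end{assumption}

\begin{assumption}[Oracle limits]\label{ass:oracle}
$\overline Q\to_pQ$ with $Q$ nonsingular, and
$\Psi\Rightarrow\mathcal N(0,\Omega)$.
\end{assumption}

Assumption~\ref{ass:err} enters only through the next lemma.

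\begin{lemma}[Centring]\label{lem:centre}
Let Assumption~\ref{ass:err} hold and $\bullet\in\{b,A,B\}$. Suppose that the
matrix $H$ is determined by $\mathcal G$ and the errors on the other three
rectangles, and that $\norm H_F=\Op(a_{NT})$. Then
$n\fro{H,E^\bullet}=\Op(a_{NT})$.
\end{lemma}

\begin{theorem}[Asymptotic normality]\label{thm:main}
Under Assumptions~\ref{ass:fac}--\ref{ass:oracle},
\begin{equation}\label{eq:main}
 \wh Q=\overline Q+\Op(\zeta),\qquad
 n(\wh S-\wh Q\beta_0)=\Psi+\Op\big(\zeta+ns\xi(\zeta+\kappa_{NT})\big),
\end{equation}
and hence
\[
 \sqrt{NT}\,(\wh\beta^{\rm cf}-\beta_0)\Rightarrow
 \mathcal N\big(0,Q^{-1}\Omega Q^{-1}\big).
\]
\end{theorem}

\begin{corollary}[Theorem 2 of CF]\label{cor:CF}
Assumptions 4, 5, 6 and B.1 of CF imply
Assumptions~\ref{ass:fac}--\ref{ass:oracle} above, and so imply the conclusion
of Theorem~\ref{thm:main}.
\end{corollary}

\begin{remark}[Admissible factor strength]\label{rem:strength}
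When $\kappa_{NT}=\Op(\zeta)$, Assumption~\ref{ass:rate} asks for
$\epsilon_{NT}\gg(N\wedge T)^{-1/4}$ and
\[
 c_{NT}^2\,\epsilon_{NT}\gg\frac{\sqrt{N\vee T}}{N\wedge T}.
\]
The frontier in CF's Remark~3(iv) has $c_{NT}^3\epsilon_{NT}^3$ on the left.
For $\epsilon_{NT}\asymp1$, $T=N^t$ with $1/2<t\le1$, and $c_{NT}=T^{-w}$,
their range $w<\frac13-\frac1{6t}$ widens to $w<\frac12-\frac1{4t}$. We do not
claim that the wider range is sharp.
\end{remark}

\section{Conclusion}

Apart from the preliminary slope, the two CUH transforms are trained on
different errors. It is therefore enough to linearise one of them, and to know
of the other only that it nearly annihilates the factors. This gives CF's
theorem in a few steps and under a weaker restriction on factor strength.

\appendix
\titleformat{\section}[block]{\normalfont\Large\bfseries}{\appendixname~\thesection:}{0.5em}{}

\section{Proofs of the weak-factor results}\label{app:weak}

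\subsection{Transform consistency}

We need two classical facts about matrices $H$ and $\wh H$ of the same size.
Weyl's inequality says that their ordered singular values differ by at most
$\norm{\wh H-H}$. For the second, let $h_1\ge h_2\ge\cdots$ be the singular
values of $H$, continued by zeros, with $h_0=\infty$. Fix
$1\le l\le m\le\operatorname{rank}H$. Let $H_L$ and $H_R$ hold the left and
right singular vectors of $H$ numbered $l,\dots,m$, and define $\wh H_L$ and
$\wh H_R$ likewise. If the denominator below is positive, there is an
orthogonal matrix $O$ with
\begin{equation}\label{eq:DK}
 \norm{\wh H_LO-H_L}\vee\norm{\wh H_RO-H_R}
 \le\frac{4\sqrt{m-l+1}\,\norm{\wh H-H}}{(h_{l-1}-h_l)\wedge(h_m-h_{m+1})}.
\end{equation}
This is the Davis--Kahan theorem in the form of \citet[Theorem~2]{YWS},
applied to the symmetric matrix
$\left(\begin{smallmatrix}0&H\\H'&0\end{smallmatrix}\right)$. Its positive
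eigenvalues are the nonzero $h_r$, and their eigenvectors are the stacked
singular pairs divided by $\sqrt2$. The projections $\wh H_L\wh H_L'$ and
$H_LH_L'$ differ by at most twice the bound in \eqref{eq:DK}.

\begin{proof}[Proof of Lemma~\ref{lem:transform}]
By Assumption~\ref{ass:fac}(ii), the orthonormal frames
$\bar U:=U(U'U)^{-1/2}$ and $\bar V_*:=V_*(V_*'V_*)^{-1/2}$ exist w.p.a.1 and
lie within $\Op(s)$ of $U$ and $V_*$. So \eqref{eq:Z} and $\sigma_1=O(1)$ give
$W=\bar U\Sigma\bar V_*'+\Op(s)$. Apply \eqref{eq:DK} with $l=m=r$ for each
$r\le R$, so that $O=\pm1$. The gaps in Assumption~\ref{ass:fac}(i) yield the
first claim and $\norm{P_{\wh U}-P_U}=\Op(\xi)$.

By Assumption~\ref{ass:cov}(i), the $r$th column of $X_j^A\wh V_*$ is now
$\lambda_{j,r}+\Op(\xi)$. Its length is at least $c\,\epsilon_{NT}-\Op(\xi)$
if $r\in\mathcal J_j^\alpha$, and is $\Op(\xi)$ otherwise. As
$\xi\ll\epsilon_{NT}$, step 3 picks $\mathcal J_j^\alpha$ w.p.a.1. Hence
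$\wh\Lambda^\circ=\Lambda^\circ+\Op(\xi)$, where $\Lambda^\circ$ is $\Lambda$
with each $\lambda_{j,r}$ divided by $\omega_j$.

The matrix $\Lambda^\circ$ has the same span as $\Lambda$, and w.p.a.1 its
nonzero singular values are at least $c\,\epsilon_{NT}/\max_j\omega_j$. As
$\xi\ll\sqrt s\ll\epsilon_{NT}$, Weyl's inequality shows that step 4 keeps
exactly $\operatorname{rank}\Lambda\ge1$ vectors w.p.a.1. Then \eqref{eq:DK}
with $l=1$ and $m=\operatorname{rank}\Lambda\le dR$ gives
$\norm{P_{\check\Lambda}-P_\Lambda}=\Op(\zeta)$. Finally
$\norm{\wh A-A}\le\norm{P_{\check\Lambda}-P_\Lambda}+\norm{P_{\wh U}-P_U}$.
\end{proof}

\subsection{The one-sided expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
The columns of $W\wh V_*$ lie in the span of $\wh U$, so $\wh AW\wh V_*=0$.
Substituting $G^A=W-Z$ from \eqref{eq:Z} gives the identity
\[
 \wh AG^AV_*+AE^AV_*
 =\wh AW(V_*-\wh V_*)-(\wh A-A)ZV_*-\sum_j\delta_j\,AX_j^AV_* .
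\]
We have $\norm{\wh AW}\le\norm{M_{\wh U}W}$, which is the $(R+1)$th singular
value of $W$. By Weyl's inequality this is at most $\norm Z=\Op(s)$, because
$G^A$ has rank at most $R$. Lemma~\ref{lem:transform} thus makes the first two
terms on the right $\Op(s\xi)$ and $\Op(s\zeta)$.

In the last term, the columns of $AX_j^AV_*$ are $A\lambda_{j,r}+\Op(s)$. If
$r\notin\mathcal J_j^\alpha$, then $\lambda_{j,r}=\Op(s)$. Otherwise
$\lambda_{j,r}$ lies in the span of $\Lambda$ and has length $\Op(1)$ by
Assumption~\ref{ass:cov}(i), so
\[
 A\lambda_{j,r}=M_\Lambda(P_\Lambda P_U-P_UP_\Lambda)\lambda_{j,r}=\Op(\kappa_A).
\]
Since $\delta=\Op(s)$, the last term is $\Op(s(s+\kappa_A))$. The lemma
follows from \eqref{eq:order}.
\end{proof}

\section{Proofs of the inference results}\label{app:inf}

\subsection{Centring}

\begin{proof}[Proof of Lemma~\ref{lem:centre}]
All laws $\mathcal L$ are conditional on $\mathcal G$. For one unit, let $e_0$
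be its errors on $\mathcal M_k$, and let $e_-$ and $e_+$ be those on the
earlier and later parts of $\mathcal M_k^{\rm qc}$. By the definition of beta
mixing, consecutive laws in the list
\[
 \mathcal L(e_-,e_0,e_+),\quad
 \mathcal L(e_-)\otimes\mathcal L(e_0,e_+),\quad
 \mathcal L(e_-)\otimes\mathcal L(e_0)\otimes\mathcal L(e_+),\quad
 \mathcal L(e_-,e_+)\otimes\mathcal L(e_0)
\]
are within $Ce^{-cq_T}$ in total variation, once coordinates are matched. The
units are independent and total variation is subadditive over products. So the
joint law of the four error rectangles is within $3CNe^{-cq_T}=o(1)$ of the
product of their laws. Under that product, $E^\bullet$ is centred and
independent of $H$. With
$\tau^2:=\norm{\operatorname{Cov}(\operatorname{vec}E^\bullet\mid\mathcal G)}$,
Chebyshev's inequality therefore gives, for every $z>0$,
\[
 \Pr\big(|\fro{H,E^\bullet}|>z\tau\norm H_F\big)\le z^{-2}+3CNe^{-cq_T}.
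\]
As $n\tau=\Op(1)$, this proves the lemma.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:y},
\[
 n(\wh S-\wh Q\beta_0)_j
 =\sum_bp_b\big\{n\fro{\wh AX_j^b\wh B,\wh AE^b\wh B}+J_{j,b}\big\},
 \qquad
 J_{j,b}:=n\fro{\wh AX_j^b\wh B,\wh AG^b\wh B}.
\]
Given $\mathcal G$, the transform $\wh A$ is a function of
$(E^A,E^{\rm pre})$, and $\wh B$ is a function of $(E^B,E^{\rm pre})$.

\medskip
Step 1 (Gram matrix and error term). The matrix
$D_j:=\wh A'\wh AX_j^b\wh B\wh B'-A'AX_j^bBB'$ does not involve $E^b$, and
$\norm{D_j}_F=\Op(\zeta)$ by Lemma~\ref{lem:transform}. Replacing
$(\wh A,\wh B)$ by $(A,B)$ changes the inner product in $\wh Q_{j\ell}$ by
$\fro{D_j,X_\ell^b}$ and the error term by $n\fro{D_j,E^b}$. Both changes are
$\Op(\zeta)$, the first by Cauchy--Schwarz and the second by
Lemma~\ref{lem:centre}.

\medskip
Step 2 (heterogeneity term). Put $\Gamma:=(V_*'V_*)^{+}V'\wh B$, where the
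Moore--Penrose inverse is an ordinary inverse w.p.a.1. As $\wh V'\wh B=0$, we
have $V'\wh B=(V-\wh V)'\wh B$, so $\Gamma=\Op(\xi)$. By \eqref{eq:G},
$G^b\wh B=G^AV_*\Gamma$ w.p.a.1. Multiplying Lemma~\ref{lem:expand} on the
right by $\Gamma$ gives
\[
 \wh AG^b\wh B=-AE^AV_*\Gamma+\Op\big(s\xi(\zeta+\kappa_A)\big),
 \qquad AE^AV_*\Gamma=\Op(s\xi).
\]
Both orders also hold in Frobenius norm, because the matrices have rank at
most $R$. Take the inner product with $\wh AX_j^b\wh B$, which is $\Op(1)$ and
within $\Op(\zeta)$ of $AX_j^b\wh B$ in that norm. Then
\[
 J_{j,b}=-n\fro{A'AX_j^b\wh B\,\Gamma'V_*',\ E^A}
 +\Op\big(ns\xi(\zeta+\kappa_A)\big).
\]
The matrix paired with $E^A$ does not involve $E^A$ and has Frobenius norm
$\Op(\xi)$. By Lemma~\ref{lem:centre},
\[
 J_{j,b}=\Op(\rho_A),\qquad \rho_A:=\xi+ns\xi(\zeta+\kappa_A).
\]
Transposition leaves $J_{j,b}$ unchanged and exchanges the two sides. The same
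argument thus gives $J_{j,b}=\Op(\rho_B)$, with $\kappa_B$ in place of
$\kappa_A$. Hence $|J_{j,b}|/(\rho_A\wedge\rho_B)$, the larger of two $\Op(1)$
ratios, is $\Op(1)$.

\medskip
Summing over the $2K$ blocks proves \eqref{eq:main}. The remainders vanish by
Assumption~\ref{ass:rate} and \eqref{eq:order}, so
Assumption~\ref{ass:oracle} and Slutsky's theorem give the normal limit.
\end{proof}

\subsection{The original assumptions}

\begin{proof}[Proof of Corollary~\ref{cor:CF}]
We write CF1, CF2, \dots\ for CF's assumptions. CF6(i) includes the rank-$R$
form \eqref{eq:y} and the blockwise versions of CF1--CF3, and CF2(i)--(ii)
give $\sigma_1\le\norm g_{L^2}=O(1)$. Our $\epsilon_{NT}$ is the minimum of
theirs and one.

\emph{Assumption~\ref{ass:rate}.} CF6(iii)--(iv) state that
$\kappa_{NT}=\Op(\varsigma_{NT})$ and $n\varsigma_{NT}^3\to_p0$. Here
$\varsigma_{NT}$ is a sum of nonnegative terms, among them $s/c_{NT}$ and the
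ratio of $N^{-1/2}+T^{-1/2}$ to their $\epsilon_{NT}$. So each of $s$, $\xi$,
$s/\epsilon_{NT}$ and $\kappa_{NT}$ is $\Op(\varsigma_{NT})$, and
\[
 ns\xi(\zeta+\kappa_{NT})=n\xi^2\frac{s}{\epsilon_{NT}}+ns\xi\kappa_{NT},
 \qquad
 \frac{s}{\epsilon_{NT}^2}\le n\Big(\frac{s}{\epsilon_{NT}}\Big)^3
\]
are both $\Op(n\varsigma_{NT}^3)=\op(1)$.

\emph{Assumption~\ref{ass:fac}.} For $r<R$, CF1(iii) gives
$\sigma_r-\sigma_{r+1}\ge c\,\sigma_r\sigma_{r+1}/(\sigma_r+\sigma_{r+1})\ge c\,c_{NT}/2$.
Part (ii) and $\omega_j=\Op(1)$ are CF2(iii). The bounds on $E^A$, $E^B$ and
$\wt\beta$ are in CF6(i)--(ii). The transforms are contractions, so
$\omega_j^2\ge\overline Q_{jj}\to_pQ_{jj}>0$.

\emph{Assumption~\ref{ass:cov}.} Part (i) is in CF2(iv). For an unselected
direction CF3 gives
$\E\norm{\lambda_{j,r}}^2=\E\lambda_{j,r}^2(\alpha)=O(s^2)$, and Markov's
inequality gives (ii). For a selected direction CF3 and CF2(iv) give
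$\norm{\lambda_{j,r}}^2\ge\epsilon_{NT}^2-\Op(s)$, and $s\ll\epsilon_{NT}^2$.
This bounds the column lengths in (iii), and CF5 bounds the singular values.
The time side is the same.

\emph{Assumptions~\ref{ass:err} and~\ref{ass:oracle}.} The first is contained
in CF4(i)--(ii) and CF6(i), the factor $n^{-2}$ coming from our scaling. The
second is their Assumption~B.1.
\end{proof}

\section{Ranking all singular directions}\label{app:rank}

The following example shows that CF's assumptions do not give the stated limit
if step 3 ranks $X_j^A\wh v_r$ over all right singular vectors $\wh v_r$ of
$W$. Take $N=T$, $K=2$, $d=R=L_1=1$, $\beta_0=0$ and $\wt\beta=-12s$. Let
\[
 g(\alpha_i,\gamma_t)=\alpha_i\gamma_t,\qquad
 x_{it}=\alpha_i\gamma_t+2\wt\alpha_i\wt\gamma_t+\eta_{it},
\]
where the effects are uniform random signs, $\eta_{it}$ and $\varepsilon_{it}$
are standard normal, and all are independent. CF's assumptions hold with
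$c_{NT}=\epsilon_{NT}=1$, zero commutators and $Q=\Omega=5$, so the stated
limit is $\mathcal N(0,1/5)$.

On the rectangle that trains $\wh A$, let $(u,\wt u)$ and $(v,\wt v)$ be the
scaled evaluations of $(\alpha,\wt\alpha)$ and $(\gamma,\wt\gamma)$ after
Gram--Schmidt, which moves them by $\Op(s)$. Then
\[
 X_1^A=uv'+2\wt u\wt v'+\Op(s),\qquad
 W=(1+12s)uv'+24s\,\wt u\wt v'+E^A+\Op(s^2).
\]
Here $\norm{E^A}/s\to_p2\sqrt2<3$, since a standard Gaussian matrix with sides
asymptotic to $m$ has norm $(2+\op(1))\sqrt m$ \citep{Geman}. By
\eqref{eq:DK}, up to signs, $\wh v_1=v+\Op(s)$ and
$\norm{\wh v_2-\wt v}\le1/2$ w.p.a.1. Hence $\norm{X_1^A\wh v_1}\to_p1$ while
$\norm{X_1^A\wh v_2}\ge7/4-\op(1)$, and some $r\ge2$ is selected w.p.a.1.
Orthogonality to $\wh v_1$ gives $v'\wh v_r=\Op(s)$, so the selected column is
a multiple of $\wt u$ up to $\Op(s)$. Thus $\wh A=M_{(u,\wt u)}+\Op(s)$, and
similarly for $\wh B$.

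It follows that $\wh AX_1^b\wh B=\Op(s)$ in operator norm. As $\wh AG^b\wh B$
has rank at most one and norm $\Op(s^2)$, we get
$J_{1,b}=\Op(ns^3)=\op(1)$. Step 1 of the proof of Theorem~\ref{thm:main}
applies with these limiting projections in place of $A$ and $B$. They leave
only the projected $\eta$ in the regressor, so $\wh Q\to_p1$ and the score is,
up to $\op(1)$, conditionally normal with variance tending to one. The limit
is $\mathcal N(0,1)$.

\end{document}
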